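# The Price of Non-Uniform Gradient Compression in FL: A Sharp Threshold at $2\sqrt3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-aware gradient compression (DAGC) gives workers with more data a larger share of the communication budget. Its convergence bound contains a heterogeneity term of order $\epsilon^{-3/2}$, which uniform compression can avoid by sharing one random mask. We ask how far this term can be reduced under non-uniform compression. We allow all sparse compressors that contract on average over time, including those that are nonlinear, have memory, or share randomness. The answer has a sharp threshold. For small compression ratios, the term can be removed if the ratios differ by a factor below $2\sqrt3$, and it is unavoidable above that factor. For well-separated ratios we find its optimal coefficient up to absolute constants. With power-law data volumes, the coefficient in the DAGC bound can be improved by a factor of order $n\sqrt{\bar\delta/\delta_{\min}}$, and no further. For sparsifiers that contract at every iteration and at least three workers, any non-uniformity makes the term unavoidable.

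**Index Terms:** Federated learning, error feedback, non-uniform compression, lower bounds.

## I. Introduction

Workers in federated learning (FL) often hold very different amounts of data. Lu et al. [1] therefore give worker $i$, of training weight $p_i$, its own compression ratio $\delta_i$, subject to a budget $\sum_i\delta_i=n\bar\delta$. They analyze distributed SGD with error feedback (D-EF-SGD) in this setting. Without gradient noise, the leading term of their non-convex iteration bound is

$$
\sqrt n\,\Phi\cdot\frac{\zeta LF_0}{\epsilon^{3/2}},\qquad 
\Phi=\frac{\sum_i p_i/\sqrt{\delta_i}}{\sqrt{\delta_{\min}}},\tag{1}
$$

where $\zeta$ measures data heterogeneity. Their rule DAGC-R, essentially $\delta_i\propto p_i^{2/3}$, is designed to make the key factor $\Phi$ small.

Equal ratios have an advantage that (1) does not show. Stich [2] observed that if all workers apply the same linear compressor, the heterogeneous parts of their errors cancel and the $\epsilon^{-3/2}$ term disappears. Workers with different ratios cannot all use the same Random-$k$ mask, but a better design might restore the cancellation. This leads to our question: *given the ratios, how small can the heterogeneity term be made by choosing the compressors?*

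Our contributions are as follows.

- **A sharp threshold.** The term can be removed if $(\delta_{\min}^{-2}-1)/12<(1-\delta_{\max})/\delta_{\max}^2$. If the reverse strict inequality holds, one quadratic problem defeats all compressors (Theorems 1 and 2).
- **The optimal key factor.** We give a lower bound $\Psi$ on the key factor, and match it up to absolute constants when the ratios form well-separated tiers (Theorem 3).
- **The limit for DAGC-R.** With power-law data volumes, the best key factor has order $(\sum_ip_i^2/\delta_i^2)^{1/2}$, and independent Random-$k$ attains it (Corollary 1).
- **Rigidity of sparsifiers.** For sparsifiers as in [1] and $n\ge3$, only the uniform allocation can avoid the term (Theorem 4).

We know of no earlier lower bound for error feedback that holds for every choice of compressors.

## II. Preliminaries

**The optimization problem:** We minimize $f=\sum_{i=1}^np_if_i$ on $\mathbb R^d$, where $n\ge2$, $p_1\ge\dots\ge p_n>0$ and $\sum_ip_i=1$. We write $P_S=\sum_{i\in S}p_i$.

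**Allocations:** Larger workers receive larger ratios, $\delta_1\ge\dots\ge\delta_n$. To avoid rounding, each $\tau_i=1/\delta_i$ is an integer at least $2$. The dimension $d$ is divisible by every $\tau_i$ and by a power of two that is at least $n$. Put

$$
\tau=\tau_n,\qquad s_i=\sqrt{(\tau_i^2-1)/12},\qquad r_i=\sqrt{\tau_i(\tau_i-1)}.
$$

**Non-uniform D-EF-SGD:** Worker $i$ starts with the buffer $e_0^i=0$. At iteration $t$ it computes $g_t^i=\nabla f_i(x_t)$ and compresses $v_t^i=e_t^i+g_t^i$ to a message $\Delta_t^i$. Then

$$
e_{t+1}^i=v_t^i-\Delta_t^i,\qquad x_{t+1}=x_t-\gamma\sum_ip_i\Delta_t^i.
$$

This is Algorithm 1 of [1] with exact gradients. Lower bounds for this case also apply when noise is permitted.

**Relative compressors:** The compressors in [1] satisfy

$$
\mathbb E\|C_\delta(v)-v\|^2\le(1-\delta)\|v\|^2.\tag{2}
$$

**Accuracy:** The output is a uniformly random iterate, so we measure

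$$
G_T=\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2.
$$

Theorem 1 of [1] is printed with a function gap, but $G_T$ is the quantity that its proof controls.

## III. Motivating Examples

**Equal ratios:** Suppose all workers use the same Random-$k$ mask. The aggregate buffer $\sum_ip_ie_t^i$ then follows the recursion of a single worker holding $f$. Heterogeneity has no effect on the iterates, and $O(\tau LF_0/\epsilon)$ iterations suffice [2].

**Unequal ratios:** Near the optimum, a worker sees an almost constant gradient $b$. Under a sparsifier, entry $j$ of its buffer is $b_j$ times the time since that entry was last sent. This time has standard deviation $s_i$ under round robin and $r_i$ under Random-$k$.

| Ratio $\delta_i$ | Round robin, $s_i$ | Random-$k$, $r_i$ |
|---|---|---|
| 1% | 28.9 | 99.5 |
| 0.25% | 115.5 | 399.5 |
| 0.1% | 288.7 | 999.5 |

We will show that these two rules are extremal. If the entries of $b$ have equal magnitude, sparsity forces any buffer to fluctuate by at least $s_i\|b\|$, while contraction allows at most $r_i\|b\|$. Two workers can therefore cancel each other only if their intervals $[s_i,r_i]$ meet. The intervals for 0.1% and 0.25% meet, and those for 0.1% and 1% do not.

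## IV. Theoretical Analysis for General Sparse Compressors

We first locate the threshold, then determine the key factor and apply it to DAGC-R. The section ends with the construction behind the upper bounds. The theorems are proved in the Appendix.

### A. Assumptions

**Assumption 1** (Smoothness). Each $f_i$ is $L$-smooth, and $f(x_0)-\inf f\le F_0$.

**Assumption 2** (Heterogeneity). For fixed $\zeta>0$ and $Z\ge2$, we have $\|\nabla f_i(x)\|\le\zeta+Z\|\nabla f(x)\|$ for all $i$ and $x$.

Up to a factor $\sqrt2$, the latter is Assumption 4 of [1]. An *instance* is a tuple $(f_1,\dots,f_n,x_0)$ satisfying both assumptions.

**Assumption 3** (Admissible compressors). The message $\Delta_t^i$ is a measurable function of $v_0^i,\dots,v_t^i$ and of a random seed common to all workers. It has at most $\delta_id$ nonzero entries. In every run and for every $T$,

$$
\sum_{t<T}\mathbb E\|e_{t+1}^i\|^2\le(1-\delta_i)\sum_{t<T}\mathbb E\|v_t^i\|^2.\tag{3}
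$$

Every $\delta_id$-sparse compressor satisfying (2) is admissible, however the workers' coins are coupled within an iteration. Condition (3) still implies the bound (1), by Theorem 3(c).

Let $T^*(\epsilon)$ be the least $T$ for which some step size and some admissible compressors give $G_T\le\epsilon$ on every instance. In the theorems, $O$, $\Omega$ and $\Theta$ hide absolute constants. Iteration bounds hold for all $\epsilon$ below a threshold depending on $p,\delta,L,F_0,\zeta,Z$. We put $\mu=L/2$.

### B. The threshold

**Theorem 1** (Above the threshold). *Suppose $s_n>r_1$, as is the case whenever $\delta_1\ge2\sqrt3\,\delta_n$. There is an instance with convex quadratic $f_i$ and $f=\frac\mu2\|x\|^2$ on which all admissible compressors and all $\gamma>0$ satisfy*

$$
\liminf_{T\to\infty}\sqrt{G_T}\ \ge\ \frac{\gamma\mu\zeta\,p_n(s_n-r_1)}{1+3\gamma\mu\tau}.
$$

*Moreover, $T^*(\epsilon)=\Omega\big(p_n(s_n-r_1)\,\zeta LF_0\,\epsilon^{-3/2}\big)$.*

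**Theorem 2** (Below the threshold). *Suppose $s_n<r_1$. There are admissible compressors and a constant $c>0$, depending only on the ratios, such that with $\gamma=c/L$ every instance satisfies*

$$
\sum_{t\ge0}\mathbb E\|\nabla f(x_t)\|^2=O\big(LF_0/c+\tau(\zeta^2+Z^2LF_0)\big).
$$

*Thus $\nabla f(x_t)\to0$ almost surely at a constant step size, and $\epsilon T^*(\epsilon)$ stays bounded.*

**Remark 1.** As the ratios tend to zero, the boundary $s_n=r_1$ tends to $\delta_1/\delta_n=2\sqrt3$. The proof of Theorem 1 uses only sparsity and (3). It remains valid if the compressors know the instance and see each other's buffers.

### C. The optimal key factor

Let $i_*$ be the least index $h\ge1$ with

$$
\sum_{i>h}p_i^2\le(p_1+\dots+p_h)^2.
$$

The left side is at most $np_h^2$ and the right side is at least $h^2p_h^2$, so $i_*\le\lceil\sqrt n\rceil$. Put $\tau_*=\tau_{i_*}$. Define the *large* workers $\mathcal L=\{i:\tau_i\le\tau_*/20\}$ and the *small* workers $\mathcal S=\{i:\tau_i\ge20\tau_*\}$, and set

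$$
\Psi=\tau_*P_{\mathcal L}+\Big(\sum_{i\in\mathcal S}\frac{p_i^2}{\delta_i^2}\Big)^{1/2},\qquad 
\Lambda=\Big(\sum_{i=1}^n\frac{p_i^2}{\delta_i^2}\Big)^{1/2}.
$$

Call an allocation *tiered* if, of any two unequal ratios, the larger is an integer multiple of the smaller by a factor of at least $20$.

**Theorem 3** (Key factor).

*(a) Every allocation has $T^*(\epsilon)=\Omega(\Psi\,\zeta LF_0\,\epsilon^{-3/2})$.*

*(b) Every non-uniform tiered allocation has $T^*(\epsilon)=\Theta(\Psi\,\zeta LF_0\,\epsilon^{-3/2})$.*

*(c) With a suitable step size, independent Random-$k$ needs $O(\Lambda\,\zeta LF_0\,\epsilon^{-3/2})$ iterations. Arbitrary admissible compressors satisfy this bound with $\Lambda$ replaced by $\sum_ip_i/\delta_i\le\Phi$.*

**Remark 2.** A few favored workers are enough to destroy the cancellation among all the others. If $\lceil\sqrt n\rceil$ workers receive twenty times the ratio of the rest, then the rest contribute to $\Psi$ as if their errors were independent.

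### D. Consequences for DAGC-R

The rule $\delta_i\propto p_i^{2/3}$ is above the threshold once $p_1/p_n\ge12^{3/4}\approx6.45$. DAGC-R follows this rule except at one worker. The skew ratios $p_1/p_n$ studied in [1] range from $10$ to about $5000$.

**Corollary 1.** *Fix $\alpha>0$. Let $p_i\propto i^{-\alpha}$, and let $\delta_i/p_i^{2/3}$ be constant up to a factor $2$. For all large $n$,*

$$
T^*(\epsilon)=\Theta_\alpha\Big(\frac{\Lambda\,\zeta LF_0}{\epsilon^{3/2}}\Big),\qquad 
\frac{\sqrt n\,\Phi}{\Lambda}=\Theta\Big(n\sqrt{\bar\delta/\delta_n}\Big).
$$

*Proof.* We have $p_i=\Theta(\kappa\delta_i^{3/2})$ for a common $\kappa$. Hence $\Lambda=\Theta(\kappa\sqrt{n\bar\delta})$ and $\Phi=\Theta(\kappa n\bar\delta/\sqrt{\delta_n})$, which gives the second claim.

Also $p_i^2/\delta_i^2=\Theta(\kappa^2\delta_i)$. By Theorem 3(a,c), it suffices that $\mathcal S$ receives a constant share of the budget. This set contains every $i\ge C_\alpha i_*$, for some constant $C_\alpha$. If $\alpha<3/2$, its share tends to $1$, because $i_*\le\lceil\sqrt n\rceil$. If $\alpha\ge3/2$, then $i_*=1$ and the share is bounded below in terms of $\alpha$. ∎

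The upper bound here uses ordinary Random-$k$, so the corollary also holds within the compressor class of [1].

### E. The locking compressor

The idea behind Theorems 2 and 3(b) is to make each buffer follow a prescribed pattern.

Split time into consecutive *frames* of length $W$, starting at $0$. A *pattern* for a worker of ratio $1/m$ is a possibly random, data-independent sequence of diagonal matrices $D_t$ and coordinate sets $J_t$. We require that, surely:

- $|J_t|\le d/m$, and each coordinate lies in exactly one $J_t$ per frame.
- $D_{t+1}=D_t+I$ outside $J_t$, $\|D_t\|\le W$, and $D_t=D_0$ at the start of every frame.
- Every diagonal entry has mean square at most $s^2$ over each frame, for a constant $s^2<m(m-1)$.

Following a pattern satisfies (3) only in the long run, and only while the gradient changes slowly. The compressor therefore builds up slack in (3) before it starts to follow the pattern.

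> **Algorithm 1: Locking compressor, ratio $1/m$**
>
> **Input:** a pattern, a multiple $N$ of $m$, a tolerance $\eta\in(0,1)$, and a partition of the coordinates into $m$ equal blocks. At iteration $t$:
>
> 1. Recover $g_t=v_t-e_t$. Call $t$ *rough* if $t=0$ or $\|g_t-g_{t-1}\|>\eta\|g_t\|$.
> 2. Call $t$ *locked* if, for some $a\le t$, the coins $\chi_{a-N},\dots,\chi_{a-1}$ spell $N/m$ copies of $1,2,\dots,m$ and no iteration in $[a-N,t]$ is rough. Otherwise call $t$ *free*.
> 3. Draw an independent coin $\chi_t$. It equals $0$ with probability $1/2$, and each of $1,\dots,m$ with probability $1/(2m)$.
> 4. If $t$ is free, send $v_t$ on block $\chi_t$, or on a block of largest norm if $\chi_t=0$.
> 5. If $t$ is locked, send $v_t-(D_{t+1}+(m-1)I)g_t$ on $J_t$.

This construction serves to show that the lower bounds are sharp. Its constants do not depend on $d$, but they are too large for practical use.

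## V. Theoretical Analysis for Sparsifiers

A *sparsifier* sends each entry either unchanged or not at all. Top-$k$ and Random-$k$ are sparsifiers, and they satisfy (2) at every iteration. For this narrower class the threshold falls from $2\sqrt3$ to $1$.

**Theorem 4** (Rigidity). *Let $n\ge3$. Allow only admissible sparsifiers that satisfy (2) at every iteration, conditionally on their input. If $\delta_1>\delta_n$, then for all sufficiently small $\epsilon$, now depending also on $d$, they need*

$$
\Omega\Big(\frac{p_n(\delta_1-\delta_n)^2}{\sqrt d}\cdot\frac{\zeta LF_0}{\epsilon^{3/2}}\Big)
$$

*iterations.*

**Remark 3.** Together with the shared mask of Section III, this shows that the best exponent of $1/\epsilon$ is $1$ for the uniform allocation and $3/2$ for every other allocation. There is no conflict with the experiments of [1], which keep the compressor fixed and compare allocations at moderate accuracy.

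## VI. Related Works

**Analyses of error feedback:** The virtual sequence in our proofs is standard [3]. Stich [2] proved the heterogeneous rates and identified the advantage of a common linear compressor. Lu et al. [1] extended those rates to unequal ratios. These are the closest works, and Theorems 1 and 4 can be read as converses to Stich's observation. Berg Thomsen et al. [4] develop tight worst-case analyses of distributed error-feedback methods. Bereyhi et al. [5] give a two-worker example in which opposite gradients stall Top-$k$. Hard thresholds [6], used in DAGC-A, need not satisfy (3) and are outside our scope.

**Lower bounds under compression:** Huang et al. [7] and He et al. [8] treat broad classes of algorithms and let the adversary choose the compressor. Tyurin [9] studies bandwidth-constrained networks, with transmitted indices chosen independently of local information. We fix the algorithm and let the designer choose the compressors, including data-dependent ones.

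**Other ways to reduce the error:** Correlating compressors across workers is an established idea [10]. Theorem 3 limits its benefit in non-uniform D-EF-SGD. Methods that learn gradient shifts [11] or compress gradient differences [12] remove the heterogeneity term by changing the algorithm, so our lower bounds do not apply to them.

## VII. Conclusion

Sparsity forces an error buffer to fluctuate, and contraction limits how much it can. For small ratios these two limits differ by the factor $2\sqrt3$, which is the amount of non-uniformity that error feedback can absorb. Beyond it, no admissible compressors improve the exponent in the DAGC bound. We found the best coefficient for tiered allocations and for the two-thirds rule with power-law volumes.

Three cases remain open: the boundary $s_n=r_1$, the exact key factor of an arbitrary non-tiered allocation, and the threshold for compressors that may alter values but must satisfy (2) at every iteration. For the last class, Theorem 1 applies but the construction of Theorem 2 does not.

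## VIII. Appendix

For a random sequence $u$, write $\|u\|_T^2=\sum_{t<T}\mathbb E\|u_t\|^2$. A bar denotes the $p$-weighted sum over workers. Put

$$
H=\|\nabla f(x)\|_T=\sqrt{TG_T},\qquad w_t^i=e_t^i-(\tau_i-1)g_t^i.
$$

All second moments are finite, by (3) and induction. Assumption 2 gives $\|g^i\|_T\le\zeta\sqrt T+ZH$. The virtual sequence $\tilde x_t=x_t-\gamma\bar e_t$ satisfies $\tilde x_{t+1}=\tilde x_t-\gamma\nabla f(x_t)$.

### A. Proof of Theorems 1 and 3(a)

**Lemma 1** (Contraction limits fluctuation). *Every admissible compressor satisfies*

$$
\tau_i\,\mathbb E\|e_T^i\|^2+\|w^i\|_T^2\le r_i^2\|g^i\|_T^2.
$$

*In particular, $\|e^i\|_T$ and $\|v^i\|_T$ are at most $2\tau_i\|g^i\|_T$.*

*Proof.* Drop the worker index and put $m=\tau_i$. Define the *gain* $\Gamma_t=(1-1/m)\|v_t\|^2-\|e_{t+1}\|^2$. Expanding squares gives

$$
m\Gamma_t=m(m-1)\|g_t\|^2-\|w_t\|^2+m\|e_t\|^2-m\|e_{t+1}\|^2.\tag{4}
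$$

Sum over $t<T$ and apply (3). The last claim follows from $e=w+(m-1)g$ and $v=w+mg$. ∎

Call a vector *flat* if its entries are $\pm d^{-1/2}$. The variance of $u$ over the window of length $m$ starting at $t$ is

$$
V_m(u;t)=\min_y\frac1m\sum_{a<m}\|u_{t+a}-y\|^2=\frac1{m^2}\sum_{0\le a<c<m}\|u_{t+c}-u_{t+a}\|^2.
$$

**Lemma 2** (Sparsity forces fluctuation). *Let $u_{t+1}=u_t+\beta-M_t$, where $\beta$ is flat and $M_t$ has at most $d/m$ nonzero entries. Let $I$ be an interval of integers, and suppose $\mathbb E\|u_t\|\le U$ at all times involved. Then*

$$
\sum_{t\in I}\mathbb E\,V_m(u;t)\ge\frac{m^2-1}{12}\,(|I|-4U).
$$

*Proof.* Let $1\le\ell<m$ and $X=u_{t+\ell}-u_t$. On at least a fraction $1-\ell/m$ of the coordinates, $X+(m-\ell)\beta$ equals $m\beta$. Its squared norm is therefore at least $m(m-\ell)$. Expanding,

$$
\|X\|^2\ge\ell(m-\ell)-2(m-\ell)\langle X,\beta\rangle.
$$

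Summed over $|I|$ consecutive times, the inner products telescope to at most $2\ell$ terms, each of expected magnitude at most $U$. A window contains $m-\ell$ pairs at distance $\ell$. The claim follows from $\sum_{\ell=1}^{m-1}\ell(m-\ell)^2=m^2(m^2-1)/12$. ∎

**Lemma 3** (Error floor). *Let $A,S$ be disjoint nonempty sets of workers with $P_S\le1/2$. Let $0<a_i\le p_i$ for $i\in S$, with $\|a\|\le P_A$, and put $r_A=\max_{i\in A}r_i$. Define $\Sigma$ in either of two ways:*

1. *If $S=\{n\}$, let $\Sigma=a_ns_n$.*
2. *If $\tau_i\ge10$ on $S$, let $\Sigma=\frac1{10}(\sum_{i\in S}a_i^2\tau_i^2)^{1/2}$.*

*For any admissible compressors, $\gamma>0$ and $T\ge25\tau$, some instance with $f=\frac\mu2\|x\|^2$ and $f(x_0)=F_0$ satisfies*

$$
\sqrt{G_T}\ge\frac{\gamma\mu\zeta}{1+3\gamma\mu\tau}\big(\sqrt\theta\,\Sigma-r_A\|a\|\big),\qquad\theta=1-5\sqrt{\tau/T}.
$$

*In case 1, the instance does not depend on the compressors, $\gamma$ or $T$.*

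*Proof.* Choose orthogonal flat vectors $\beta_i$ for $i\in S$, by repeating rows of a Sylvester–Hadamard matrix. For signs $\xi_i$, set

$$
b_i=\xi_i\zeta\frac{a_i}{p_i}\beta_i\quad(i\in S),\qquad 
b_i=-\frac1{P_A}\sum_{k\in S}p_kb_k\quad(i\in A),
$$

and $b_i=0$ otherwise. On $A$ we have $\|b_i\|=\zeta\|a\|/P_A\le\zeta$. Define

$$
f_i(x)=\langle b_i,x\rangle+\mathbf 1\{i\notin S\}\frac{\mu\|x\|^2}{2(1-P_S)}.
$$

Then $f=\frac\mu2\|x\|^2$. Assumptions 1 and 2 hold for any $x_0$ with $f(x_0)=F_0$.

We use the Hilbert seminorm $[u]^2=\sum_{t=0}^{T-\tau}\mathbb E\,V_\tau(u;t)$. It vanishes on constant sequences and satisfies $[u]\le\|u\|_T$.

*Workers in $S$.* We claim that some choice of signs gives

$$
\Big[\sum_{i\in S}p_ie^i\Big]\ge\zeta\Sigma\sqrt{\theta T}.\tag{5}
$$

These workers have constant gradients, so Lemma 1 gives $\mathbb E\|e_t^i\|\le\|b_i\|\sqrt{\tau T}$ for $t\le T$. Note also that $T-\tau+1-4\sqrt{\tau T}\ge\theta T$. In case 1, take $\xi_n=1$ and apply Lemma 2 to $e^n/\|b_n\|$ with $m=\tau$.

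In case 2, the buffer of $i\in S$ depends only on $\xi_i$ and the seed. Call its two versions $e^{i,+}$ and $e^{i,-}$, and let

$$
u^i=\frac{p_i}{2\zeta a_i}\big(e^{i,+}-e^{i,-}\big).
$$

Then $\sum_Sp_ie^i$ equals $\zeta\sum_S\xi_ia_iu^i$ plus a term independent of the signs. Its squared seminorm, averaged over all signs, is at least $\zeta^2\sum_Sa_i^2[u^i]^2$.

The messages driving $u^i$ have at most $2d/\tau_i$ nonzero entries. So Lemma 2 applies with $m=\lfloor\tau_i/2\rfloor$ and $U=\sqrt{\tau T}$. Moreover,

$$
V_\tau(u;t)\ge\frac m\tau\sum_{q<\lfloor\tau/m\rfloor}V_m(u;t+qm),\qquad 
\frac m\tau\Big\lfloor\frac\tau m\Big\rfloor\ge\frac23.
$$

Therefore $[u^i]^2\ge\theta T(m^2-1)/18\ge\theta T\tau_i^2/100$. This proves (5).

*The other workers.* For $i\notin S$ we have $g^i=b_i+\nabla f(x)/(1-P_S)$. By Lemma 1,

$$
[e^i]\le\|w^i\|_T+(\tau_i-1)[g^i]\le r_i\|b_i\|\sqrt T+\frac{2\tau H}{1-P_S}.
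$$

Their weighted sum thus has seminorm at most $\zeta r_A\|a\|\sqrt T+2\tau H$.

*The iterates.* We have $[x]\le H/\mu$, and Cauchy–Schwarz gives $[\tilde x]\le\gamma\tau H$. Hence $[\bar e]\le H/(\gamma\mu)+\tau H$. Combining these bounds with (5),

$$
\zeta\Sigma\sqrt{\theta T}\le\Big(\frac1{\gamma\mu}+3\tau\Big)H+\zeta r_A\|a\|\sqrt T.
$$

Rearranging proves the lemma. ∎

**Lemma 4** (From a floor to an iteration bound). *Fix a class of admissible compressors and constants $K,T_1>0$. Suppose that for all compressors in the class, $\gamma>0$ and $T\ge T_1$, some instance satisfies*

$$
\sqrt{G_T}\ge\frac{\gamma\mu\zeta K}{1+3\gamma\mu\tau},\tag{6}
$$

*where $f=\frac\mu2\|Qx\|^2$ for an orthogonal projection $Q$, and $f(x_0)=F_0$. Then, for small $\epsilon$, the class needs at least $K\zeta LF_0/(36\epsilon^{3/2})$ iterations.*

*Proof.* Suppose $G_T\le\epsilon$ on all instances. The term $t=0$ gives $T\ge2\mu F_0/\epsilon\ge T_1$. For small $\epsilon$, (6) then gives $\gamma\mu\le2\sqrt\epsilon/(\zeta K)$.

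On the same instance, let $T_0=\min\{T,\lfloor1/(\gamma\mu)\rfloor\}$. Apply $\mu Q$ to

$$
x_0=x_t-\gamma\bar e_t+\gamma\sum_{u<t}\nabla f(x_u)
$$

and take root mean squares over $t<T_0$. With Lemma 1, this yields

$$
\sqrt{2\mu F_0}\le(2+2\gamma\mu\tau Z)\sqrt{G_{T_0}}+2\gamma\mu\tau\zeta.
$$

For small $\epsilon$ it follows that $G_{T_0}\ge2\mu F_0/9>\epsilon$. So $T_0<T$, and hence $T_0\ge1/(2\gamma\mu)$. Finally $\epsilon T\ge T_0G_{T_0}\ge F_0/(9\gamma)$. Insert the bound on $\gamma$. ∎

**Proof of Theorem 1.** Use case 1 of Lemma 3 with $A=\{1\}$ and $a_n=p_n$. Letting $T\to\infty$ gives the first claim. Lemma 4 with $K=p_n(s_n-r_1)/2$ gives the second. ∎

**Proof of Theorem 3(a).** Assume $\Psi>0$. A set of indices at least $2$ that share a parity has weight at most $1/2$, since each index is outweighed by its predecessor. One of the two terms of $\Psi$ is at least $\Psi/2$.

- If it is the second, take $A=\{1,\dots,i_*\}$ and $a_i=p_i$. Let $S$ be a parity class of $\mathcal S$ carrying at least half of $\sum_{\mathcal S}p_i^2\tau_i^2$. The definition of $i_*$ gives $\|a\|\le P_A$.
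- If it is the first, then $i_*\ge2$, and minimality gives $\sum_{i\ge i_*}p_i^2>P_{\mathcal L}^2$. Take $A=\mathcal L$. Let $S$ be a parity class of $\{i_*,\dots,n\}$ carrying at least half of that sum. Scale $p$ down on $S$ to obtain $a$ with $\|a\|=P_{\mathcal L}/\sqrt2$.

In both cases $r_A\le\min_S\tau_i/20$ and $(\sum_Sa_i^2\tau_i^2)^{1/2}\ge\Psi/(2\sqrt2)$. For $T\ge700\tau$ we have $\sqrt\theta\ge0.9$. Case 2 of Lemma 3 therefore gives (6) with $K=\Psi/71$. Apply Lemma 4. ∎

### B. Proof of Theorems 2, 3(b) and 3(c)

Set $g_t^i=0$ for $t<0$, and define

$$
\nu_t^i=\|g_t^i-g_{t-1}^i\|,\qquad Y=\max_i\|\nu^i\|_T,\qquad R=\|\bar w\|_T.
$$

Let $g_*=\zeta+Z\sqrt{2LF_0}$, so that $\|g_0^i\|\le g_*$.

**Lemma 5** (Descent). *Suppose $R\le K\zeta\sqrt T+C(H+Y)$, where $C\ge\tau$. If $\gamma L\le1/(24C)$, then*

$$
H\le6\sqrt{F_0/\gamma}+3\sqrt\tau\,g_*+12\gamma LK\zeta\sqrt T.
$$

*If $K>0$ and $\epsilon$ is small, the choice $\gamma=\sqrt\epsilon/(24LK\zeta)$ thus gives $G_T\le\epsilon$ after $O(K\zeta LF_0\epsilon^{-3/2})$ iterations.*

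*Proof.* Let $q=\sum_ip_i(\tau_i-1)\nabla f_i$. The map $\gamma q$ is $\frac18$-Lipschitz, so the equation $y_t=\tilde x_t+\gamma q(y_t)$ has a unique solution. Since $\bar w_t=\bar e_t-q(x_t)$, we obtain

$$
\|x_t-y_t\|\le\tfrac87\gamma\|\bar w_t\|,\qquad 
y_{t+1}=y_t-\gamma(\nabla f(x_t)+\rho_t),\qquad 
\|\rho_t\|\le\tfrac17\|\nabla f(x_t)\|.
$$

Smoothness gives $f(y-\gamma h)\le f(y)-\frac\gamma2\|\nabla f(y)\|^2+\frac\gamma2\|h-\nabla f(y)\|^2$. Summing along $y_t$ and using the triangle inequality,

$$
H\le\sqrt{2(f(y_0)-\inf f)/\gamma}+\tfrac17H+\tfrac{16}7\gamma LR.
$$

Also $f(y_0)-\inf f\le2F_0+L\|y_0-x_0\|^2$ and $\|y_0-x_0\|\le\frac87\gamma\tau g_*$. Hence

$$
H\le3\sqrt{F_0/\gamma}+\sqrt\tau\,g_*+3\gamma LR.\tag{7}
$$

For $t\ge1$ we have $\nu_t^i\le L\|x_t-x_{t-1}\|$. Comparing $x$ with $y$ gives $Y\le g_*+2\gamma LH+3\gamma LR$. The hypothesis then implies $R\le2K\zeta\sqrt T+4CH+2Cg_*$. Substitute this into (7). ∎

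**Lemma 6** (Following a pattern). *There are $N,\eta,C$, depending only on $m,W,s$, for which Algorithm 1 is admissible and $z_t=w_t-D_tg_t$ satisfies $\|z\|_T\le C\|\nu\|_T$.*

*Proof.* Condition on the pattern. In this proof, implied constants depend on $m,W,s$, but not on $N$ or $\eta$. Sparsity is immediate.

Let $\Pi_t$ zero out the block or set $J_t$ used at iteration $t$. Put $E_t=D_t+(m-1)I$, so that $z_t=e_t-E_tg_t$. Then

$$
e_{t+1}=\begin{cases}\Pi_tz_t+E_{t+1}g_t,&t\text{ locked},\\ \Pi_tz_t+\Pi_t(E_t+I)g_t,&t\text{ free}.\end{cases}\tag{8}
$$

Consequently

$$
z_{t+1}=\Pi_tz_t+\varphi_{t+1},\qquad 
\|\varphi_{t+1}\|=O\big(\nu_{t+1}+\mathbf 1\{t\text{ free}\}\|g_t\|\big).\tag{9}
$$

We also put $\varphi_0=z_0$, which has norm $O(\nu_0)$.

*Step 1: contraction.* Let $\hat\Gamma_t$ be the conditional expectation of the gain just before $\chi_t$ is drawn. We show that $\sum_{t<T}\hat\Gamma_t\ge0$ surely, which implies (3).

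At a free iteration, sending block $B$ has gain $\|v_{t,B}\|^2-\|v_t\|^2/m$. A uniformly random block has mean gain zero, so

$$
\hat\Gamma_t\ge\frac1{2m}\Big(\max_B\|v_{t,B}\|^2-\min_B\|v_{t,B}\|^2\Big)\ge0.\tag{10}
$$

At a locked iteration, $\hat\Gamma_t=\Gamma_t$.

Consider a maximal run $[a,b)$ of locked iterations in $[0,T)$. The required word of coins occupies $[a-N,a)$, and these iterations are not rough. They are all free, since otherwise $a-1$ would be locked. Thus the windows preceding different runs are disjoint. Every block was sent during $[a-m,a)$, so $\|e_a\|\le2m\|g_a\|$ for small $\eta$.

We first bound the loss during the run. Over $O(W)$ iterations of the run, $g_t$ changes by $O(\eta)\|g_t\|$. Any $2W$ consecutive locked iterations zero out every coordinate. By (9), therefore, $\|z_t\|=O(\|g_t\|)$ throughout the run, and $\|z_t\|=O(\eta)\|g_t\|$ once $t\ge a+2W$. In particular, each gain is at least $-O(\|g_t\|^2)$.

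Let $[u,u+W)$ be a frame contained in $[a+2W,b)$. On it, $w_t=D_tg_u+O(\eta)\|g_u\|$. Since $D_{u+W}=D_u$, (8) gives $e_{u+W}=e_u+O(\eta)\|g_u\|$. By (4), the gain over this frame is at least

$$
\Big(\frac Wm\big(m(m-1)-s^2\big)-O(\eta)\Big)\|g_u\|^2\ge c_0\|g_u\|^2,
$$

where $c_0>0$ and $\eta$ is small.

Fewer than $4W$ iterations of the run lie outside these frames. Across a frame, $\|g\|^2$ grows by at most $O(\eta)\|g_u\|^2$. So the remaining iterations lose at most

$$
O(\|g_a\|^2)+O(\eta)\sum_u\|g_u\|^2,
$$

where $u$ ranges over the starts of those frames. For small $\eta$, the whole run thus has gain at least $-C_1\|g_a\|^2$, with $C_1$ independent of $N$ and $\eta$.

We now show that the preceding window pays for this loss. Choose $N$ with $N/m-1\ge C_1m^2$. Then take $\eta$ so small that $\|g_u-g_a\|\le\|g_a\|/(20\sqrt m)$ on $[a-N,a)$. Let $B$ maximize $\lambda=\|g_{a,B}\|$, so that $\lambda\ge\|g_a\|/\sqrt m$.

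If the word sends $B$ at time $u$, it sends a different block $B'$ at time $u+1$. Then $\|v_{u+2,B}\|\ge1.9\lambda$ and $\|v_{u+2,B'}\|\le1.05\lambda$. By (10), $\hat\Gamma_{u+2}\ge\|g_a\|^2/m^2$. This happens at least $N/m-1$ times inside the window, which proves (3).

*Step 2: free iterations.* Let $t$ be free, and let $u\le t$ be the last rough time. Then

$$
\|g_t\|\le(1-\eta)^{-(t-u)}\nu_u/\eta,
$$

and the coins strictly between $u$ and $t$ do not contain the required word. For fixed $u<t$, those coins are independent of $\nu_u$. They avoid the word with probability at most $(1-(2m)^{-N})^{\lfloor(t-u-1)/N\rfloor}$.

Decrease $\eta$ so that this geometric decay dominates $(1-\eta)^{-2(t-u)}$. Summing over $u\le t$ gives, for a constant $C_2$,

$$
\sum_{t<T}\mathbb E\big[\mathbf 1\{t\text{ free}\}\|g_t\|^2\big]\le C_2\|\nu\|_T^2.\tag{11}
$$

*Step 3: decay.* In any $2W$ consecutive iterations, a given coordinate is zeroed with conditional probability at least $1/(2m)$. This is certain if all of them are locked. Otherwise, the first free iteration selects its block with at least that probability.

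Since $\varphi_u$ is determined before $\chi_u$ is drawn,

$$
\mathbb E\|\Pi_{t-1}\cdots\Pi_u\varphi_u\|^2\le\Big(1-\frac1{2m}\Big)^{\lfloor(t-u)/(2W)\rfloor}\mathbb E\|\varphi_u\|^2.
$$

Unrolling (9) and applying Minkowski's inequality gives $\|z\|_T=O(\|\varphi\|_T)$. Now use (11). ∎

**The patterns.** Number the coordinates from $0$, and let $W$ divide $d$. In a frame with shift $\phi$, put coordinate $j$ in $J_t$ at position $\ell_j=(j+\phi)\bmod W$. At position $\ell\in\{0,\dots,W-1\}$, set

$$
(D_t)_{jj}=\ell-W\,\mathbf 1\{\ell>\ell_j\}.\tag{12}
$$

During a frame, this entry runs through $W$ consecutive integers that include $0$. Its mean square is at most $(W-1)(2W-1)/6<W(W-1)$. So (12) is a pattern for ratio $1/W$, even if the shift changes between frames. For a fixed shift, subtracting the frame mean from each entry reduces the mean square to $(W^2-1)/12$.

**Proof of Theorem 2.** Give every worker the centered pattern with $W=\tau$ and $\phi=0$. It is valid for worker $i$, because $d/\tau\le d/\tau_i$ and $s_n<r_1\le r_i$. By Lemma 6,

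$$
\bar w_t=D_t\nabla f(x_t)+\bar z_t,\qquad R\le\tau H+CY.
$$

Apply Lemma 5 with $K=0$ and let $T\to\infty$. ∎

**Proof of Theorem 3(b).** Worker $i$ uses (12) with $W=\tau_i$. Workers with $\tau_i\le\tau_*$ use shift $0$. Each worker in $\mathcal S$ draws an independent shift at the start of each frame, uniformly among the multiples of $\tau_*$ in $[0,\tau_i)$.

Let $D_t$ be the pattern of worker $i_*$. For $i\in\mathcal S$, the position $\ell_j$ is uniform on the residue class of $j$ modulo $\tau_*$. Hence

$$
\mathbb E(D_t^i)_{jj}=\ell-\tau_*\,\#\{0\le\ell'<\ell:\ell'\equiv j\bmod\tau_*\}=(D_t)_{jj}.
$$

Since the allocation is tiered, every worker outside $\mathcal L\cup\mathcal S$ has pattern $D_t$. Thus

$$
\bar w_t=D_t\nabla f(x_t)+\sum_{i\in\mathcal L\cup\mathcal S}p_i(D_t^i-D_t)g_t^i+\bar z_t.
$$

The terms from $\mathcal L$ have total norm at most $2\tau_*P_{\mathcal L}(\zeta\sqrt T+ZH)$.

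In the terms from $\mathcal S$, replace $g_t^i$ by $g_{t-\tau}^i$, at a cost of at most $2\tau^2Y$. The current shifts are independent of each other and of these delayed gradients. The resulting terms are therefore orthogonal in expectation, and their sum has norm at most $2(\sum_{\mathcal S}p_i^2\tau_i^2)^{1/2}(\zeta\sqrt T+ZH)$.

Lemma 6 bounds $\bar z$, so Lemma 5 applies with $K=2\Psi$. Part (a) gives the matching lower bound. ∎

**Proof of Theorem 3(c).** For arbitrary admissible compressors, Lemma 1 gives $R\le(\sum_ip_i\tau_i)(\zeta\sqrt T+ZH)$, and Lemma 5 applies.

For independent Random-$k$, the variables $\xi_t^i=\delta_iv_t^i-\Delta_t^i$ are orthogonal over all pairs $(i,t)$. They satisfy $\mathbb E\|\xi_t^i\|^2\le\delta_i\mathbb E\|v_t^i\|^2$, and

$$
w_{t+1}^i=(1-\delta_i)w_t^i+\xi_t^i-(\tau_i-1)(g_{t+1}^i-g_t^i).
$$

Unroll this recursion. The initial value and the gradient differences contribute at most $\tau^2Y$ to $R$. By orthogonality and Lemma 1, the $\xi$ terms contribute at most

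$$
\Big(\sum_ip_i^2\|v^i\|_T^2\Big)^{1/2}\le2\Lambda(\zeta\sqrt T+ZH).
$$

Apply Lemma 5 with $K=2\Lambda$. ∎

### C. Proof of Theorem 4

Fix $T\ge2$, and put $T'=T-1$ and $\lambda=p_n\zeta/\sqrt{2d}$. Give worker $n$ the linear function with gradient $b_n$, where every entry of $p_nb_n$ is $(\sqrt2-1)\lambda$. Its messages do not depend on the rest of the instance. By sparsity, there is a coordinate $j$ that it sends at most $\delta_nT'$ times in expectation during $t<T'$.

Let $p_1b_1$ have entry $\lambda$ at $j$ and zeros elsewhere. Set $p_2b_2=-p_1b_1-p_nb_n$, and $b_i=0$ for $2<i<n$. All $b_i$ have norm at most $\zeta$. For $i<n$, let

$$
f_i(x)=\langle b_i,x\rangle+\frac{\mu x_j^2}{2(1-p_n)}.
$$

Then $f=\frac\mu2x_j^2$, and choosing $f(x_0)=F_0$ gives an instance.

Say that worker $i$ *flushes* at $t$ if $e_{t+1,j}^i=0$. In that case, let $a_t^i\ge1$ be the number of gradients accumulated since its previous flush, or since the start. Otherwise it sends nothing in coordinate $j$, and we set $a_t^i=0$. The aggregate message in that coordinate is

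$$
\frac{x_{t,j}-x_{t+1,j}}\gamma=\lambda\big(a_t^1-\sqrt2\,a_t^2+(\sqrt2-1)a_t^n\big)+\pi_t.\tag{13}
$$

Here $\pi_t$ collects the quadratic parts of the gradients. Each is sent at most once, so $\sum_{t<T'}|\pi_t|\le\mu\sum_{t<T'}|x_{t,j}|$.

The input $v_t^1$ is always supported on coordinate $j$. By (2), worker $1$ flushes with probability at least $\delta_1$ at each iteration. Let $\mathcal K$ be the set of $t<T'$ at which worker $1$ flushes and worker $n$ does not. Then $\mathbb E|\mathcal K|\ge(\delta_1-\delta_n)T'$.

For integers $a\ge1$ and $a'\ge0$, the inequality $|a^2-2a'^2|\ge1$ gives the classical bound $|a-\sqrt2\,a'|\ge1/(3a)$. Since $\sum_{t<T'}a_t^1\le T'$, Cauchy–Schwarz gives $\sum_{t\in\mathcal K}1/a_t^1\ge|\mathcal K|^2/T'$.

Sum the absolute value of (13) over $\mathcal K$ and take expectations. By Jensen's inequality,

$$
(2+\gamma\mu)\sum_{t<T}\mathbb E|x_{t,j}|\ge\frac{\gamma\lambda}3(\delta_1-\delta_n)^2\,T'.
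$$

Finally, $\sqrt{G_T}\ge\frac\mu T\sum_{t<T}\mathbb E|x_{t,j}|$ and $T'\ge T/2$. So (6) holds with

$$
K=\frac{p_n(\delta_1-\delta_n)^2}{12\sqrt{2d}},
$$

and Lemma 4 completes the proof. ∎
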